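# An Elementary Proof of Exact Recovery in Convex Bi-Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main theorem of Lim, Chen and Xu (2015), which states that a nuclear norm program exactly recovers planted biclusters from general labels. The established argument for such results rests on a matrix concentration inequality and a separate scalar one. We replace both by a single counting lemma, whose proof takes a few lines. Beyond that lemma we use only Markov's inequality and basic linear algebra. The proof yields the original recovery condition with an explicit constant, and it does not need the block matrix to have full rank.

## 1. Introduction

In biclustering, the rows and the columns of a data matrix fall into unknown groups, and the task is to find these groups from one noisy label per entry. Lim et al. (2015) convert the labels into weights and maximize a linear function, penalized by the nuclear norm, over a box. Their Theorem 1 gives a condition under which the maximizer is the true cluster matrix with high probability.

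A proof of this guarantee has to control the noise in two ways. Its spectral norm must be small, and so must every entry of its projections onto the singular spaces of the true matrix. Both bounds must scale with the variance of the weights, since otherwise the result is lost for sparse observations. The spectral bound is the harder of the two, and it is normally imported from random matrix theory.

Our contribution is to obtain both bounds, at the accuracy the theorem requires, from one crude count. A moment of the spectral norm is bounded by a sum of products along a path. A moment of a projected entry is a sum of products along a star. The count applies to every tree, so it covers the two together. It needs no exponential moments, symmetrization, nets or trace inequalities.

Section 2 reviews earlier arguments and Section 3 fixes the model. Section 4 states and discusses the theorem, and Section 5 contains the complete proof.

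## 2. Related Work

The closest work is the line of convex clustering results that includes Chen et al. (2014), Xu et al. (2014), Lim et al. (2014) and Chen & Xu (2016). Lim et al. (2017) give a journal treatment of both clustering and biclustering with labels. Lim et al. (2015) describe their proof as an adaptation of the one in (Lim et al., 2014). We did not have access to their supplement, so our comparison is with the argument common to this line of work.

That argument chooses a subgradient of the nuclear norm, in the form characterized by Watson (1992). It bounds the spectral norm of the noise by a cited theorem, and it bounds the projected noise entrywise by the scalar Bernstein inequality. We use the same subgradient and verify its properties directly. Our simplification lies in the probabilistic part.

For general bounded weights, the usual theorem to cite is the matrix Bernstein inequality, which Tropp (2012) derives from Lieb's concavity theorem. A more elementary route (Tropp, 2015) uses symmetrization and a matrix Khintchine inequality, followed by a concentration step to reach high probability. Bandeira & van Handel (2016) obtain sharper bounds by comparison with Gaussian matrices. Our Lemma 1 takes the place of any one of these results, and of the scalar Bernstein inequality as well.

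The ideas behind Lemma 1 come from the classical moment method (Füredi & Komlós, 1981; Tao, 2012, Section 2.3). In particular, it is well known that the edges along which a walk first reaches its vertices are distinct and must each be repeated; see, e.g., Lemma 2.5 of Bandeira & van Handel (2016). More elaborate moment computations have been used for dual certificates (Candès & Tao, 2010) and for entrywise bounds (Tran & Vu, 2025). What we add is the observation that the crudest such count, stated for trees, supplies all the probability that this theorem needs.

## 3. Problem Setup

We use the model of Lim et al. (2015). There are $n_1$ rows and $n_2$ columns, with $n=\max\{n_1,n_2\}\ge2$. The rows are partitioned into clusters $C_1,\dots,C_{r_1}$ of sizes $K_p$, and the columns into clusters $D_1,\dots,D_{r_2}$ of sizes $L_q$. Write $K=\min_pK_p$ and $L=\min_qL_q$.

Fix reals $b_0<b_1$ and a nonzero matrix $B\in\{b_0,b_1\}^{r_1\times r_2}$. The matrix to be recovered has entries $Y^*_{ij}=B_{pq}$ for $i\in C_p$ and $j\in D_q$. We observe independent labels $\Lambda_{ij}\in\mathcal L$. The law of $\Lambda_{ij}$ belongs to a family $\mathcal M$ when $Y^*_{ij}=b_1$, and to a family $\mathcal N$ when $Y^*_{ij}=b_0$.

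Let $U_BSV_B^\top$ be a reduced SVD of the matrix $(\sqrt{K_p}\,B_{pq}\sqrt{L_q})_{p,q}$. The *coherences* $u_1$ and $u_2$ are the largest squared row norms of $U_B$ and $V_B$, respectively. We set
$$u=\max\Big\{\frac{u_1}{K},\frac{u_2}{L}\Big\}.$$

For $i\in C_p$, let row $i$ of $U_1$ be row $p$ of $U_B$ divided by $\sqrt{K_p}$. Define $U_2$ from $V_B$ and the $L_q$ in the same way. Both matrices have orthonormal columns, and $Y^*=U_1SU_2^\top$ is an SVD. By construction,
$$\text{every row of $U_1$ and of $U_2$ has Euclidean norm at most }\sqrt u.\tag{1}$$
By Cauchy–Schwarz, the projections $P_1=U_1U_1^\top$ and $P_2=U_2U_2^\top$ therefore have all their entries in $[-u,u]$.

We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_*$ for the nuclear norm and $\|\cdot\|_\infty$ for the largest absolute entry. Logarithms are natural, and $[N]=\{1,\dots,N\}$.

## 4. Algorithm and Main Results

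Given a weight function $w:\mathcal L\to[-b,b]$ with $b>0$, the algorithm sets $W_{ij}=w(\Lambda_{ij})$ and solves
$$\max_Y\ \langle W,Y\rangle-\lambda\|Y\|_*\qquad\text{s.t.}\quad b_0\le Y_{ij}\le b_1\ \ \forall i,j.\tag{2}$$
The signal and the noise are measured by
$$E_1=\min_{\mu\in\mathcal M}\mathbb E_\mu w,\qquad E_0=\min_{\mu\in\mathcal N}\mathbb E_\mu[-w],\qquad V=\max_{\mu\in\mathcal M\cup\mathcal N}\mathrm{Var}_\mu w,$$
and we abbreviate
$$\tau=b\beta\log n+\sqrt{\beta Vn\log n}.$$

**Theorem 1.** *Let $\beta\ge1$. If $\lambda\ge112\,\tau$ and $\min\{E_1,E_0\}>4\lambda u$, then $Y^*$ is the unique solution of (2) with probability at least $1-n^{-\beta}$. In particular, this holds for $\lambda=112\,\tau$ whenever*
$$\min\{E_1,E_0\}>c\Big(b\beta\log n+\sqrt{\beta Vn\log n}\Big)\max\Big\{\frac{u_1}{K},\frac{u_2}{L}\Big\}\tag{3}$$
*with $c=448$.*

Condition (3) is exactly that of Theorem 1 in (Lim et al., 2015). That theorem also assumes that $B$ has full rank, and its authors ask whether the assumption is necessary. It plays no role here, since the proof applies to any matrix with entries in $\{b_0,b_1\}$ whose singular vectors satisfy (1). We have not optimized the constants.

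### 4.1. The Parameters $\lambda$ and $\beta$

The original statement takes $\lambda=c'\sqrt{n\log n}$ for a large constant $c'$ and gives no range for $\beta$. It leaves two conventions implicit: $\lambda$ must match the scale of $w$, and $\beta$ must be bounded away from zero.

To see that both are needed, let $n_1=n_2=n$, $(b_0,b_1)=(-1,1)$ and $B=[1]$. Then $Y^*$ is the all-ones matrix and $u=1/n$. Let the labels be $\pm1$, with mean $\delta$ under $\mathcal M$ and mean $-\delta$ under $\mathcal N$, and let $w(l)=\varepsilon l$.

**Scale of the weights.** Take $\delta=1$. For large $n$, condition (3) holds for every $\varepsilon>0$. But $Y^*$ has objective value $\varepsilon n^2-\lambda n$, so it loses to $Y=0$ when $\varepsilon<\lambda/n$. Hence $\lambda$ cannot be fixed independently of the scale of $w$.

Condition (3) is unchanged when $w$ is rescaled, so one may always normalize $w$ to make $\tau=\sqrt{n\log n}$. Theorem 1 then gives the original statement with $\lambda=c'\sqrt{n\log n}$, for every $c'\ge112$ and with $c=4c'$.

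**Range of $\beta$.** For $0<\beta<1$, the case $\beta=1$ shows that (3) suffices with $c=448/\beta$ and $\lambda=112\tau/\beta$. No single $c$ works for all $\beta>0$. Indeed, take $\varepsilon=1$, $\beta=1/\log n$ and $\delta=3c/\sqrt n$, so that (3) holds. If a row of $W$ has a nonpositive sum, negating that row of $Y^*$ preserves the nuclear norm and does not decrease the objective. The rows are independent, and by the central limit theorem each has a nonpositive sum with probability bounded away from zero. The success probability therefore tends to $0$ for every choice of $\lambda$, whereas $1-n^{-\beta}=1-1/e$.

### 4.2. Weaker Independence

The proof only takes expectations of products of at most $m=2\lceil2\beta\log n\rceil$ entries of the noise. Theorem 1 thus remains true when the labels are only $m$-wise independent.

## 5. Proof of Theorem 1

We first prove the counting lemma. We then use it to bound the noise, and finally deduce that $Y^*$ is the unique optimum.

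### 5.1. The Counting Lemma

**Lemma 1.** *Let $A$ be a random symmetric $N\times N$ matrix whose entries on and above the diagonal are independent with mean zero. Suppose that, for an integer $m\ge1$ and a real $\sigma>0$,*
$$|A_{xy}|\le\frac{\sigma}{m}\qquad\text{and}\qquad\mathbb EA_{xy}^2\le\frac{\sigma^2}{Nm}\qquad\forall x,y.$$
*Fix $x_0\in[N]$, and for each $t\in[m]$ fix a parent $\pi(t)\in\{0,\dots,t-1\}$. Then*
$$\sum_{x_1,\dots,x_m\in[N]}\Big|\,\mathbb E\prod_{t=1}^mA_{x_{\pi(t)}x_t}\Big|\le(2\sigma)^m.$$

*Proof.* Call step $t$ *new* if $x_t\notin\{x_0,\dots,x_{t-1}\}$. Fix a set of $s$ steps, and consider the sequences whose new steps are exactly these. There are at most $N^sm^{m-s}$ of them, because a new step has at most $N$ choices and any other step has at most $m$.

In such a sequence, the $s$ pairs $\{x_{\pi(t)},x_t\}$ at new steps are distinct, since each contains an index absent from all earlier pairs. If one of them occurs only once in the product, the expectation is zero. Otherwise, keep two factors for each of these pairs and bound the other $m-2s$ factors in absolute value by $\sigma/m$. By independence,
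$$\Big|\,\mathbb E\prod_{t=1}^mA_{x_{\pi(t)}x_t}\Big|\le\Big(\frac{\sigma^2}{Nm}\Big)^s\Big(\frac{\sigma}{m}\Big)^{m-2s}=\frac{\sigma^m}{N^sm^{m-s}}.$$
So each of the $2^m$ possible sets of new steps contributes at most $\sigma^m$. ∎

### 5.2. Bounding the Noise

Let $Z=W-\mathbb EW$. We show that with probability at least $1-n^{-\beta}$,
$$\|Z\|\le\lambda,\qquad\|P_1Z\|_\infty\le\lambda u,\qquad\|ZP_2\|_\infty\le\lambda u.\tag{4}$$

We apply Lemma 1 with
$$A=\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix},\qquad N=n_1+n_2\le2n,\qquad m=2\lceil2\beta\log n\rceil,\qquad\sigma=\frac\lambda8\ge14\tau.$$
The entries of $A$ are bounded by $2b$ and have variance at most $V$. Since $\beta\log n\ge\log2>2/3$, we have $m\le7\beta\log n$. Hence $2bm\le\sigma$ and $VNm\le\sigma^2$, as the lemma requires.

**Path.** Take $\pi(t)=t-1$. As $m$ is even and $\|Z\|=\|A\|$,
$$\mathbb E\|Z\|^m\le\mathbb E\operatorname{tr}A^m=\sum_{x_0}\ \sum_{x_1,\dots,x_m:\,x_m=x_0}\mathbb E\prod_{t=1}^mA_{x_{t-1}x_t}\le2n\,(\lambda/4)^m.$$

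**Star.** Take $\pi(t)=0$. The entries of $P_1$ and $P_2$ lie in $[-u,u]$. So every entry of $P_1Z/u$ or $ZP_2/u$ has the form $\sum_xa_xA_{x_0x}$, for some $x_0$ and deterministic coefficients $|a_x|\le1$. For such a sum,
$$\mathbb E\Big(\sum_xa_xA_{x_0x}\Big)^m\le\sum_{x_1,\dots,x_m}\Big|\,\mathbb E\prod_{t=1}^mA_{x_0x_t}\Big|\le(\lambda/4)^m.$$

There are at most $2n^2$ such entries. By Markov's inequality and a union bound, (4) fails with probability at most
$$(2n+2n^2)\,4^{-m}\le n^4\cdot n^{-5\beta}\le n^{-\beta},$$
where we used $n\ge2$, $m\ge4\beta\log n$ and $4\log4>5$.

### 5.3. Optimality of $Y^*$

Assume (4), and define
$$G=\lambda U_1U_2^\top+(I-P_1)Z(I-P_2).$$
The two terms have orthogonal ranges, so for every vector $v$,
$$\|Gv\|^2\le\lambda^2\|P_2v\|^2+\lambda^2\|(I-P_2)v\|^2=\lambda^2\|v\|^2.$$
Expanding any matrix $Y$ in its SVD now gives $\langle G,Y\rangle\le\lambda\|Y\|_*$. Moreover, $\langle G,Y^*\rangle=\lambda\operatorname{tr}S=\lambda\|Y^*\|_*$. Thus
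$$\langle W,Y\rangle-\lambda\|Y\|_*\le\langle W-G,Y\rangle\quad\text{for all }Y,\text{ with equality at }Y=Y^*.\tag{5}$$

Next, write
$$G-Z=U_1\big(\lambda I+U_1^\top ZU_2\big)U_2^\top-P_1Z-ZP_2.$$
The matrix in parentheses has norm at most $2\lambda$, so by (1) the entries of the first term are at most $2\lambda u$ in absolute value. Together with (4), this gives
$$\|G-Z\|_\infty\le4\lambda u<\min\{E_1,E_0\}.$$

We have $\mathbb EW_{ij}\ge E_1$ where $Y^*_{ij}=b_1$, and $\mathbb EW_{ij}\le-E_0$ where $Y^*_{ij}=b_0$. Hence $W-G=\mathbb EW-(G-Z)$ is strictly positive at the former entries and strictly negative at the latter. The linear function $\langle W-G,Y\rangle$ therefore has $Y^*$ as its unique maximizer over the box. By (5), so does the objective of (2). ∎
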